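# Palindromic chips and sums of hermitian squares of sparse noncommutative polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a noncommutative polynomial with $t$ terms and degree at most $2d$, the Newton chip method of Klep and Povh gives Gram matrices of size $O(td)$. We show that, apart from $O(t)$ exceptions, only chips at the centres of certain palindromes can occur. We deduce that every sum of hermitian squares with these parameters is a sum of $O(t^3\log d)$ hermitian squares. The factor $\log d$ is necessary already for four terms. We also construct a vector of $O(t^2\log^6(td/\varepsilon))$ words which suffices for the Gram matrix test up to an error $\varepsilon$, measured relative to the trace of an exact positive semidefinite Gram matrix.

## 1. Introduction

### 1.1. Notation

Let $\mathbb R\langle X\rangle$ be the real algebra of polynomials in finitely many noncommuting letters, with the involution $*$ that reverses words. The empty word is $1$, the length of a word $w$ is $|w|$, and $w$ is a *palindrome* if $w=w^*$. If $u=qv$, then $v$ is a (right) *chip* of $u$. The cone of sums of hermitian squares (SOHS) $\sum g_i^*g_i$ is denoted by $\Sigma^2$.

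Throughout, $f=f^*$ is a nonzero polynomial of degree at most $2d$, where $d\ge2$. We put
$$t=|\operatorname{supp}f|,\qquad R=\{u\mid u^*u\in\operatorname{supp}f\},\qquad k=|R|\le t.$$
Let $e$ be the least integer $\ge2$ such that no word in $R$ has a factor $(p^*p)^{e+1}$ with $p\ne1$. Thus $e\le d$. All implied constants are absolute. In particular, they do not depend on the number of letters.

### 1.2. Motivation and contribution

By Helton's theorem [Hel02], $f\in\Sigma^2$ exactly when $f$ is positive semidefinite at all tuples of real symmetric matrices. This can be tested by a semidefinite program (SDP) whose matrix variable is indexed by words. The Newton chip theorem of Klep and Povh [KP10, Theorem 3.1] says that the chips of the words in $R$ suffice. It bounds both the number of words and the number of squares by $kd+1$. Their augmented method discards further chips, but still keeps $d+1$ of them for $1+X^{2d}$.

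Later work treats tracial analogues (see [BKP16]), constraints [HKN13], and block decompositions based on correlative or term sparsity [KMP19, WM20]. The number of squares has been studied for dense polynomials [Har11] and up to approximation [AGKN21]. For polynomials in one variable with few terms, Averkov and Scheiderer [AS23] describe nonnegativity by $O(d)$ small linear matrix inequalities. To our knowledge, the general bounds for sparse noncommutative polynomials have remained linear in $d$.

We prove the following for $f\in\Sigma^2$.

1. **Words** (§3). All SOHS decompositions of $f$ are supported on an explicit set of
$$O\!\left(ke\,\frac{\log d}{\log e}\right)$$
chips. This is sharp up to a constant factor for $k\ge4$, $e\ge5$ and $d\ge5e$. The bound also applies to the output of the augmented Newton chip method.

2. **Squares** (§4). There is a positive semidefinite Gram matrix for $f$ of rank $O(t^3\log d)$, whatever the value of $e$. Four-term polynomials in two letters can require $\log_2d-4$ squares. Hence, for fixed $t\ge4$, the worst case among polynomials with at most $t$ terms is $\Theta(\log d)$. We do not claim that the exponent of $t$ is optimal.

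3. **Semidefinite programs** (§5). For $0<\varepsilon<1/2$, the support of $f$ determines a vector $W$ of $O(t^2\log^6(td/\varepsilon))$ words with the following property. If $f$ has a positive semidefinite Gram matrix of trace $\tau$, then $f=W^*GW$ with $G\succeq-\varepsilon\tau I$. Exact decompositions, in contrast, can require $\Omega(d^{1/3})$ words for bounded $t$.

## 2. Sums of hermitian squares

### 2.1. Gram matrices and mediated sets

We identify a finite set $W$ of words with a column vector. A symmetric matrix $G$ with $f=W^*GW$ is a *Gram matrix* for $f$. Call $(u,w)$ a *splitting* of the word $u^*w$. The coefficient of a word in $f$ is the sum of the entries $G_{uw}$ over its splittings.

A decomposition into $r$ squares can be written as $f=g^*g$, where $g=\sum_ug_uu$ and $g_u\in\mathbb R^r$. The matrices $(\langle g_u,g_w\rangle)$ arising in this way are the positive semidefinite Gram matrices of rank at most $r$. The word $u$ *occurs* if $g_u\ne0$.

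We adapt the mediated sets of Reznick [Rez89] to words. Call $u$ the *midpoint* of $v$ and $z$ if $v^*z=u^*u$ and $|v|<|u|$. Equivalently,
$$u=pv,\qquad z=p^*pv\qquad\text{for some word }p\ne1.$$
Let $B$ be a finite set of words. A finite set $U$ is *$B$-mediated* if each word of $U\setminus B$ is the midpoint of two words of $U$. Passing repeatedly from $u$ to $z$ shows that $U$ consists of chips of words in $B$. Unions of mediated sets are mediated, so there is a largest one, $M(B)$. It increases with $B$.

The next observation underlies [KP10, §4.2].

**Proposition 2.1.** *Every word occurring in a SOHS decomposition of $f$ belongs to $M(R)$.*

*Proof.* Suppose $u\notin R$ occurs. The coefficient of $u^*u$ in $f$ is zero, whereas $G_{uu}>0$. So $u^*u$ has another splitting $(v,z)$ into occurring words. As $u^*u$ is a palindrome, we may assume $|v|<|z|$. Thus the occurring words form an $R$-mediated set. ∎

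In particular $f\notin\Sigma^2$ if $R$ is empty, and we assume $k\ge1$ from now on.

**Lemma 2.2.** *If $u\in M(B)$, then $\sum_{a\in B}a^*a-u^*u\in\Sigma^2$.*

*Proof.* Substitute symmetric matrices for the letters and fix a vector $\xi$. If $w$ is the midpoint of $v$ and $z$, then $\|w\xi\|^2=\langle v\xi,z\xi\rangle\le(\|v\xi\|^2+\|z\xi\|^2)/2$. Hence a longest maximizer of $\|w\xi\|$ on $M(B)$ lies in $B$. Now apply Helton's theorem. ∎

### 2.2. Two classical tools

A positive integer $\rho$ is a *period* of $y_1\cdots y_\ell$ if $y_i=y_{i+\rho}$ whenever both letters are defined. We use the following results.

**Fine–Wilf theorem** [FW65]. *A word of length at least $\rho+\sigma$ with periods $\rho$ and $\sigma$ has period $\gcd(\rho,\sigma)$.*

**Matrix factorization** [Jak70], [CLR80, §7]. *A symmetric matrix $P\in\mathbb R[x]^{m\times m}$ that is positive semidefinite on $\mathbb R$ equals $Q^TQ$ for some $Q\in\mathbb R[x]^{2m\times m}$.*

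## 3. Palindromic chip method

### 3.1. Centres

Let $B$ consist of $b\ge1$ words of length at most $d$. Their chips form a tree with root $1$, in which an edge labelled by the letter $X_i$ leads up from $v$ to $X_iv$. A *path* goes only up or only down, and it *reads* its labels in the order of traversal. Thus the path from $qv$ to $v$ reads $q$, and the reverse path reads $q^*$.

The *nodes* are the root, the elements of $B$, and the vertices with several children. There are at most $2b$ nodes, and they cut the tree into fewer than $2b$ unbranched *segments*. Let $\operatorname{dist}(u)$ be the distance from $u$ to the nearest node.

Call $u$ a *centre* if it is a node, or if the two paths of length $\operatorname{dist}(u)$ starting at $u$ read the same word. In the second case, the $2\operatorname{dist}(u)$ edges around $u$ spell a palindrome $P_u$. Let $C(B)$ be the set of centres.

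> **Algorithm 1: The palindromic chip method**
>
> INPUT: $f=f^*\in\mathbb R\langle X\rangle$.
>
> STEP 1: Build the tree of chips of $R$, and let $W$ be its set of nodes.
>
> STEP 2: For each segment, add to $W$ the middle vertex of every palindromic prefix or suffix of even length.
>
> OUTPUT: $W=C(R)$.

**Theorem 3.1.** *We have $M(B)\subseteq C(B)$. Consequently, $f\in\Sigma^2$ if and only if $f=W^*GW$ for some $G\succeq0$, where $W$ is the output of Algorithm 1.*

*Proof.* Number the vertices of a segment $0,\dots,\ell$, and let $y_i$ label the edge between $i-1$ and $i$. For an interior vertex $i$, let $r(i)\le\operatorname{dist}(i)$ be maximal such that $y_{i+j}=y_{i+1-j}$ for $1\le j\le r(i)$.

Suppose some $u\in M(B)$ on this segment has $r(u)<\operatorname{dist}(u)$. Choose one for which $r=r(u)$ is least. Since $u\notin B$, it is the midpoint of two words $v,z\in M(B)$, each at some distance $\delta\ge1$ from $u$. Then $r\ge\min(\delta,\operatorname{dist}(u))$, which forces $\delta\le r$. So $v=u-\delta$ and $z=u+\delta$ lie inside the segment.

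Put $\rho=r-\delta+1$, so that $1\le\rho\le r$. Both $\operatorname{dist}(v)$ and $\operatorname{dist}(z)$ are at least $\rho$. The choice of $u$ therefore gives $r(v),r(z)\ge\rho$. Reflecting about $z$, then $u$, then $v$, we obtain
$$y_{u+r+1}=y_{z+\rho}=y_{z+1-\rho}=y_{v+\rho}=y_{v+1-\rho}=y_{u-r}.$$
This contradicts the maximality of $r(u)$. The second assertion follows from Proposition 2.1. ∎

**Remark 3.2.** The augmented Newton chip method [KP10, Algorithm 3] repeatedly deletes words outside $R$ that are not midpoints. Its output is therefore $R$-mediated, and hence contained in $C(R)$.

### 3.2. Strings

Let $u$ be a centre other than a node. Let $2\delta(u)$ be the least even period of $P_u$, and let $p$ be the word of length $\delta(u)$ read from $u$. The *type* of $u$ is the two-sided periodic word
$$\pi^u=\cdots p\,p^*\,p\,p^*\cdots,$$
indexed by $\mathbb Z$ so that the letters $1,\dots,\delta(u)$ spell $p$. For a type $\pi$, write $\pi[\ell]=\pi_1\cdots\pi_\ell$.

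Both paths of length $\operatorname{dist}(u)$ from $u$ read $\pi^u[\operatorname{dist}(u)]$. Thus $P_u$ is a factor of $\pi^u$, and the least even period of $\pi^u$ is $2\delta(u)$. Moreover, $\pi^u$ is *symmetric about* every multiple $j$ of $\delta(u)$, meaning that $\pi^u_{j+i}=\pi^u_{j+1-i}$ for all $i$.

Each segment has two closed halves, which we call *rays*. There are fewer than $4b$ rays. A *string* is a maximal set of consecutive centres of a ray, the node excluded, on which $\delta$ is constant.

That palindromic prefixes fall into logarithmically many arithmetic progressions is well known; see [ABG95]. We prove the form we need.

**Lemma 3.3.** *Let the centres of a ray lie at distances $0=c_0<c_1<\cdots$ from its node, and put $\delta_i=c_i-c_{i-1}$.*

(a) *$\delta(c_i)=\delta_i$, and $\delta_1\le\delta_2\le\cdots$.*

(b) *If $\delta_{i+1}>\delta_i$, then $\delta_{i+1}>c_{i-1}$ and $c_{i+1}>\frac32c_i$.*

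(c) *Ordered by length, a string has the form $v,\ pv,\ p^*pv,\ pp^*pv,\dots$. The types of its elements are the corresponding shifts of one periodic word. In particular, a string has at most two types.*

(d) *The strings $S$ of the ray satisfy $\sum_S\log(|S|+1)=O(\log d)$.*

*Proof.* Let $P_i$ be the palindrome of length $2c_i$ read from the node. A prefix of a palindrome is a palindrome exactly when it is also a suffix. So, for $c<c_i$, the prefix of length $2c$ is a palindrome exactly when $2(c_i-c)$ is a period of $P_i$. Together with the fact that $P_i$ is a prefix of $P_{i+1}$, this gives (a).

Suppose $\delta_{i+1}\le c_{i-1}$. The Fine–Wilf theorem applies to the periods $2\delta_i$ and $2\delta_{i+1}$ of $P_i$, and gives $\delta_i\mid\delta_{i+1}$. Since $P_i$ contains a full period of $P_{i+1}$, the latter has period $2\delta_i$. Hence $\delta_{i+1}=\delta_i$. This proves the first inequality in (b). The second follows from $2\delta_{i+1}>c_{i-1}+\delta_i=c_i$.

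For (c), let $u$ be the element of the string farthest from the node. Then $P_u$ covers the whole string and $\delta(u)$ further edges on each side. The elements of the string lie at multiples of $\delta(u)$ from $u$, and (c) follows.

By (b), there are $O(\log d)$ strings on the ray. Also by (b), from one string $S$ to the next, $\delta$ grows by a factor of at least $\max(1,|S|-1)$. The last string has $|S|\delta\le d$. So the product of these factors over all strings is at most $d$. Since $|S|+1\le3\max(1,|S|-1)$, we get (d). ∎

**Theorem 3.4.** *The set $C(B)$ is the union of at most $2b$ nodes and $O(b\log d)$ strings. The output of Algorithm 1 has $O(ke\log d/\log e)$ words.*

*Proof.* The first assertion follows from Lemma 3.3(d). Now let $B=R$, and let $u$ be the element of a string $S$ farthest from the node. Then $\operatorname{dist}(u)\ge|S|\delta(u)$, so $P_u$ has a factor of the form $(p^*p)^{|S|}$. Therefore $|S|\le e$, and
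$$|S|\le\frac{e}{\log(e+1)}\log(|S|+1).$$
Sum over the strings and use Lemma 3.3(d). ∎

**Example 3.5 (Sharpness).** Let $N\ge2$ be even. Put $\eta_j=2$ for even $j$ and $\eta_j=1$ for odd $j$. In two letters $X,Y$, define
$$D_0=X,\qquad D_{j+1}=(D_jY^{2\eta_j})^{N-1}D_j,$$
$$a_j=Y^{2-\eta_j},\qquad p_j=Y^{\eta_j}D_jY^{\eta_j},\qquad u_j=p_ja_j.$$
The words $D_j$ and $p_j$ are palindromes, $|u_j|\le5N^j$, and
$$(p_j^{N/2}a_j)^*(p_j^{N/2}a_j)=Y^2D_{j+1}Y^2=a_{j+1}^*u_{j+1}.\tag{1}$$
Also, $p_j^ia_j$ is the midpoint of $p_j^{i-1}a_j$ and $p_j^{i+1}a_j$. Hence $M(\{1,Y,u_L\})$ contains the $LN/2$ distinct words $p_j^ia_j$ with $0\le j<L$ and $1\le i\le N/2$.

We claim that $u_L$ has no factor $q^{2N+2}$ with $q\ne1$. Let $\nu(i)$ be the largest $j$ with $N^j\mid i$. Between the $i$-th and the $(i+1)$-st $X$ of $u_L$ stands $Y^{2\eta_{\nu(i)}}$. So $q$ would contain $\rho\ge1$ letters $X$, and $\nu\bmod2$ would have period $\rho$ on $(2N+2)\rho-1$ consecutive integers. Among the first $2N\rho$ of these is an $i$ with $\nu(i)=\nu(\rho)+1$. Then $\nu(i+\rho)=\nu(\rho)$, a contradiction.

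Given bounds $k\ge4$, $e\ge5$ and $d\ge5e$, take $N=2\lfloor(e-1)/4\rfloor$ and $L=\lfloor\log_N(d/5)\rfloor$. Let $B$ be the union of $\lfloor(k-2)/2\rfloor$ copies of $\{1,Y,u_L\}$ in disjoint pairs of letters. Then $M=M(B)$ has $\Omega(ke\log d/\log e)$ elements. With $g=\sum_{u\in M}u$ and a new letter $Z$, put
$$f=Z^2+Zg+g^*Z+|M|^2\sum_{a\in B}a^*a.$$
Since $|M|\sum_{u\in M}u^*u-g^*g\in\Sigma^2$, Lemma 2.2 shows that $f-(Z+g)^*(Z+g)\in\Sigma^2$. Here $R=B\cup\{Z\}$, so $f$ respects the given bounds. For $u\in M$, every splitting of $Zu$ into chips of $R$ involves $u$. Thus all of $M$ occurs in every SOHS decomposition of $f$.

## 4. Gram matrices of logarithmic rank

Strings can be long, so Theorem 3.4 alone does not give a logarithmic rank. The additional fact we need is that strings of different types interact very little in a Gram matrix.

### 4.1. Linked centres

**Lemma 4.1.** *Let $\pi,\pi'$ be types with least even periods $2\delta,2\delta'$.*

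(a) *A factor of $\pi$ of length at least $4\delta$ has least even period $2\delta$. In particular, it has no period less than $\delta$.*

(b) *If $\pi_{j-\delta+1}\cdots\pi_{j+\delta}$ is a palindrome, then $\delta\mid j$.*

(c) *If $\pi[\ell]=\pi'[\ell]$ for some $\ell\ge2\delta+2\delta'$, then $\pi=\pi'$.*

*Proof.* Parts (a) and (c) follow from the Fine–Wilf theorem. In (b), the palindrome is a full period, so $\pi$ is symmetric about $j$. It is also symmetric about $0$, and is therefore invariant under the shift by $2j$. ∎

Write $C=C(B)$. Two centres $u,w$ are *linked* if there are paths from $u$ and from $w$ that read the same nonempty word and both end in $C$. A centre is *deep* if its string has at least ten more elements on each side of it. All but $O(b\log d)$ centres are deep.

Let $E$ consist of the nodes and the last centre of each ray, so $|E|\le6b$. By Lemma 3.3(a), a centre $u\notin E$ has distance at least $\delta(u)$ from every other centre.

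**Proposition 4.2.** *To each type $\pi$ one can assign a set $Z(\pi)$ of $O(b^2)$ centres so that the following holds. If a deep centre $w$ is linked to $u\in C\setminus E$ and $\pi^u\ne\pi^w$, then $u\in Z(\pi^w)$ or $w\in Z(\pi^u)$.*

*Proof.* Call a path between the root and a leaf, in either direction, a *line*. There are at most $2b$ lines, and every path is part of one. We shall use the following count:

(†) A set of vertices on a line, with mutual distances at least $\Delta$ and each within $O(\Delta)$ of a node, has $O(b)$ elements.

Let the linking paths read $q$, have length $\ell$, and end at $u'$ and $w'$. Put $\pi=\pi^w$, $\delta=\delta(w)$, $\pi'=\pi^u$ and $\delta'=\delta(u)$. Since $w$ is deep, either $q=\pi[j\delta]$ with $1\le j\le10$, or $\ell>10\delta$ and $q$ begins with $\pi[10\delta]$.

**Case 1: $\operatorname{dist}(u)\le10\delta$.** Fix $\pi$ and a line containing the path from $u$. We show that there are $O(b)$ possibilities for $u$. The resulting $O(b^2)$ centres are put into $Z(\pi)$.

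Occurrences of $\pi[4\delta]$ along the line are at least $\delta$ apart, by Lemma 4.1(a). So (†) settles the case $\ell\ge4\delta$.

Otherwise $q=\pi[j\delta]$ with $j\le3$. Fix $j$ and let $\rho$ be the least period of $q$. Consider the occurrences of $q$ along the line that begin and end in $C$. They are at least $\rho$ apart. By (†), only $O(b)$ of them begin or end within $\rho$ of a node, and we set these aside. By (†) again, it suffices to show that the others are more than $\delta/2$ apart.

Suppose two of them occupy $[0,\ell]$ and $[\Delta,\Delta+\ell]$, where $0<\Delta\le\delta/2$. Then $\Delta$ is a period of $q$, and $\rho\mid\Delta$ by the Fine–Wilf theorem. So the word on $[0,\Delta+\ell]$ has period $\rho$. The centres at $\Delta$ and $\ell$ are at least $\rho$ away from all nodes and from the ends of this interval. Hence the two-sided $\rho$-periodic extension of the word is symmetric about $\Delta$ and $\ell$, and thus about $0$ and $\ell$.

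The word $\pi$ has the same two symmetries and agrees with this extension on $[0,\ell]$, so the two coincide. Then $\pi$ has period $\rho<\delta$, contradicting Lemma 4.1(a).

**Case 2: $\operatorname{dist}(u)>10\delta$.** We show that, given $\pi'$, there are $O(b^2)$ possibilities for $w$. These are put into $Z(\pi')$.

Let $h$ be maximal with $\pi[h]=\pi'[h]$. Then $h<\operatorname{dist}(u)$. Otherwise $P_u$ would be a central factor of $\pi$, and Lemma 4.1(a) would give $\pi'=\pi$. We claim that
$$\ell\le h\quad\Longrightarrow\quad\delta\nmid\ell.\tag{2}$$
Suppose $\ell\le h$ and $\delta\mid\ell$. The centre $u'$ has $\operatorname{dist}(u')\ge h+1-\ell$, and $\pi_i=\pi'_i$ for $-h<i\le h$. Reflection about $u'$ gives
$$\pi'_{h+1}=\pi'_{2\ell-h}=\pi_{2\ell-h}=\pi_{h+1},$$
contrary to the definition of $h$.

If $\ell\le10\delta$, then $\delta\mid\ell$ and $q=\pi[\ell]=\pi'[\ell]$, which (2) excludes. So $\ell>10\delta$, and therefore $h\ge10\delta$. Lemma 4.1(c) now gives $\delta'>4\delta$. Moreover $\ell\ge\delta'$, because $u\notin E$. Hence
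$$q\text{ begins with }\pi'[\delta'],\quad\text{which begins with }\pi[4\delta].\tag{3}$$

Choose a line containing the path from $w$. Let $o$ be the last vertex on it up to which the word read from $w$ agrees with $\pi_1\pi_2\cdots$. By Lemma 3.3(c), the vertex $o$ depends only on the line, the string of $w$, and the type of $w$.

*Case 2a: $\ell>h$.* Fix the line and the ray of $w$, for which there are $O(b^2)$ choices. Since $q$ begins with $\pi'[h+1]$, the distance from $w$ to $o$ is exactly $h$. So the string and the type of $w$ determine $w$.

It remains to see that at most two strings of the ray are possible. Suppose $w_1,w_2,w_3$ are possible and lie in three different strings, in order of distance from the node. By (3), the distance between $w_1$ and $w_2$ is a period of $\pi'[\delta']$. This distance is less than $\operatorname{dist}(w_2)$. Since $w_2$ is not last in its string, Lemma 3.3(a),(b) gives $\operatorname{dist}(w_2)<\delta(w_3)$. Now (3), applied to $w_3$, contradicts Lemma 4.1(a).

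*Case 2b: $\ell\le h$.* Here $\pi'[\delta']=\pi[\delta']$, so $2\delta$ is the least even period of $\pi'[\delta']$. Thus $\pi'$ determines $\pi$ and $h$.

By (2) and Lemma 4.1(b), the word $\pi_{\ell-\delta+1}\cdots\pi_{\ell+\delta}$ is not a palindrome. As $u'$ is a centre with $\operatorname{dist}(u')>h-\ell$, this forces $h-\ell<\delta$. As $w'$ is a centre, it also forces $w'$ to lie within $\delta$ of a node or of $o$.

Fix the ray of $w$. It has at most one string containing the type $\pi$, so there are at most $2b$ possibilities for $o$. Consequently $|w|$ is within $2\delta$ of $|a|+h$ or $|a|-h$, for one of at most $4b$ vertices $a$. The lengths of the words in the string are $\delta$ apart. This leaves $O(b)$ possibilities on each ray. ∎

### 4.2. The number of squares

**Theorem 4.3.** *If $f\in\Sigma^2$ has $t$ terms and degree at most $2d$, then $f$ is a sum of $O(t^3\log d)$ hermitian squares. Equivalently, the matrix $G$ in Theorem 3.1 can be chosen of rank $O(t^3\log d)$.*

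*Proof.* Split each word in the support of $f$ as evenly as possible, and let $B$ be the set of words in these splittings. Then $b\le2t$ and $R\subseteq B$.

Write $f=g^*g$ with $g=\sum g_uu$, $g_u\in\mathbb R^r$, and $r$ least. The vectors $g_u$ span $\mathbb R^r$. By Proposition 2.1 and Theorem 3.1, only words in $C=C(B)$ occur. Put $G_{uw}=\langle g_u,g_w\rangle$.

Suppose $G_{uw}\ne0$ and $w\notin B$. Then $u^*w$ has a second splitting $(u',w')\in C\times C$. Indeed, either it lies in $\operatorname{supp}f$ and has a splitting in $B\times B$, or other entries must cancel $G_{uw}$. For some $q\ne1$ we have $u=qu'$ and $w'=q^*w$, or the same with the roles of $u$ and $w$ exchanged. Hence $u$ and $w$ are linked.

Fix a type $\pi=\cdots pp^*\cdots$, and let $C_\pi$ be the set of centres of this type. Put
$$H=\operatorname{span}\{g_u\mid u\in C\setminus C_\pi\}.$$

CLAIM: $\dim H^\perp\le16b$.

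*Proof.* Decompose $g=g'+g''$ along $H\oplus H^\perp$. Then $f=(g')^*g'+(g'')^*g''$, and $g''$ involves only words of $C_\pi$. Each ray has at most one string containing the type $\pi$. By Lemma 3.3(c), the words of this type in it have the form $A^iv$, where $A=pp^*$ and $v$ takes at most two values.

So $g''=Q(A)V$ for a vector $V$ of at most $8b$ words and a real univariate polynomial matrix $Q$. Since $A=A^*$,
$$(g'')^*g''=V^*(Q^TQ)(A)V.$$
By matrix factorization, this is a sum of $16b$ hermitian squares. The minimality of $r$ gives $r\le\dim H+16b$, which proves the claim.

Let $G_\pi$ be the block of $G$ with rows $C_\pi$ and columns $C\setminus C_\pi$. The projection of $\operatorname{span}\{g_w\mid w\in C_\pi\}$ to $H$ has dimension $\operatorname{rank}G_\pi$. Hence
$$r\le2b+\sum_\pi\bigl(16b+\operatorname{rank}G_\pi\bigr).\tag{4}$$

There are $O(b\log d)$ types. Let $Z$ be the union of all sets $Z(\pi')$ and the set of centres that are not deep, so that $|Z|=O(b^3\log d)$. By Proposition 4.2, every nonzero entry of $G_\pi$ has its row in $Z$ or its column in $E\cup Z(\pi)$. Therefore
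$$\operatorname{rank}G_\pi\le|Z\cap C_\pi|+O(b^2).$$
The sets $C_\pi$ are disjoint, so (4) gives $r=O(b^3\log d)$. ∎

**Example 4.4 (The logarithm is necessary).** Take $N=2$ and $L\ge2$ in Example 3.5, and let
$$f=(1-u_0)^*(1-u_0)+\sum_{j=1}^L2^{-j}(a_j-u_j)^*(a_j-u_j).$$
By (1), the sum telescopes to the four-term polynomial
$$f=\alpha+\beta Y^2-2Y^2XY^2+2^{-L}u_L^*u_L,\qquad\alpha,\beta>0.$$

Apply Theorem 3.1 with $B=\{1,Y,Y^2,u_L\}$. The segment from $Y^2$ to $u_L$ reads $D_LY^{\eta_L}$, and the vertices of its upper ray have $X$-degree at least $2^{L-1}$. A nonempty palindromic prefix of even length ends in $X$ and contains an even number $m$ of letters $X$. It satisfies $\nu(i)\equiv\nu(m-i)\pmod2$ for $0<i<m$. Unless $m$ is a power of two, this fails for $i=2^{\nu(m)+1}$. So the only centres with $X$-degree strictly between $0$ and $2^{L-1}$ are $u_0,\dots,u_{L-2}$, where $u_j$ has $X$-degree $2^j$.

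In any SOHS decomposition of $f$, the term $Y^2XY^2$ forces $u_0$ to occur. If $u_j$ occurs and $j<L-2$, then it is the midpoint of two occurring words. Their $X$-degrees add up to $2^{j+1}$, so one of them is $u_{j+1}$. Thus $u_0,\dots,u_{L-2}$ all occur.

For $i<j\le L-2$, comparing $X$-degrees shows that $u_i^*u_j\notin\operatorname{supp}f$, and that this word splits into no occurring words other than $u_i,u_j$. Hence the nonzero vectors $g_{u_0},\dots,g_{u_{L-2}}$ are pairwise orthogonal. With $d=|u_L|\le5\cdot2^L$, at least $L-1\ge\log_2d-4$ squares are needed.

## 5. An application: semidefinite programs of polylogarithmic size

Numerical solvers enforce positive semidefiniteness only up to a tolerance. With such a tolerance, long strings can be thinned out by interpolation. A related phenomenon is the logarithmic numerical rank of positive definite Hankel matrices [BT17].

Write $M=M(R)$, so $|M|\le kd+1$. A *state on $W$* is a linear functional $L$ on $\operatorname{span}\{u^*w\mid u,w\in W\}$ such that $L\circ*=L$, $\sum_{u\in W}L(u^*u)=1$, and $L(g^*g)\ge0$ for $g\in\operatorname{span}W$. Put $\|g\|_L=L(g^*g)^{1/2}$.

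**Lemma 5.1.** *Let $m\ge1$ be an integer and $\eta=2\cdot4^{-m}\log_2d$. There is a set $W_0\subseteq M$ of $O(km\log d)$ words with the following property. For each $u\in M$ there are $\Phi(u)\in\operatorname{span}W_0$ and a set $U(u)\subseteq M$ of $O(m\log d)$ words, containing $u$, such that*
$$\|u-\Phi(u)\|_L\le\eta$$
*for every state $L$ on a set $W\supseteq W_0\cup U(u)$.*

*Proof.* If two elements of a string lie in $M$, so do those between them, by Lemma 3.3(c) and the maximality of $M$. Split each such stretch into its four residue classes modulo $4$. This covers $M$ by progressions
$$y_i=A^{2i}y_0\qquad(0\le i\le n),$$
where $A$ is a palindrome and $A^jy_0\in M$ for $0\le j\le2n$. Nodes in $M$ count as progressions with $n=0$. By Lemma 3.3(d), the sum of $\log(n+2)$ over all progressions is $O(k\log d)$.

Let $u=y_i$ in one of them. For $s=1,2,4,\dots$, write $i=i_s+\theta s$ with $s\mid i_s$ and $0\le\theta<1$. Define
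$$I_s(z)=z^{i_s}\sum_{j=0}^{m-1}\binom{\theta}{j}(z^s-1)^j.$$
Then $I_1(z)=z^i$. If $i_s\ge ms$ and $z\ge0$, then
$$|z^i-I_s(z)|\le z^{i_s}|z^s-1|^m\le4^{-m}\max\bigl(z^{i_s-ms},z^{i_s+2ms}\bigr).\tag{5}$$
For $z\le1$, the first inequality follows from the binomial series and $\sum_{j\ge1}|\binom{\theta}{j}|\le1$. For $z\ge1$, it follows from Taylor's theorem. The second inequality uses $y(1-y)\le1/4$ and $y-1\le y^2/4$.

Let $\sigma$ be the largest power of two with $3m\sigma\le\min(i,n-i)$, or $\sigma=1$ if there is none. Put $\Phi(u)=I_\sigma(A^2)y_0$. It involves only words $y_j$ with $j$ divisible by $\sigma$ and within $7m\sigma$ of $0$ or $n$. There are $O(m)$ such words for each progression and each $\sigma$. So the union $W_0$ of the supports of all $\Phi(u)$ has the stated size.

For a power of two $s<\sigma$, put $\alpha=i_{2s}-2ms$ and $\beta=i_{2s}+4ms$. Both lie in $[0,n]$. We have $I_s-I_{2s}=z^\alpha\varphi(z^s)$ with $\deg\varphi\le6m$. By (5), the polynomial
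$$4\cdot16^{-m}(1+x^{24m})-\varphi(x^2)^2$$
is nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials of degree at most $12m$. Substitute $x=A^s$, and multiply by $y_\alpha^*$ on the left and $y_\alpha$ on the right. If $W$ contains the words $A^{sj}y_\alpha$ for $0\le j\le12m$, this gives
$$\|(I_s-I_{2s})(A^2)y_0\|_L^2\le4\cdot16^{-m}\bigl(\|y_\alpha\|_L^2+\|y_\beta\|_L^2\bigr)\le4\cdot16^{-m}.$$
Let $U(u)$ consist of $u$ and these words, for all $s<\sigma$. There are at most $\log_2d$ values of $s$, and the triangle inequality finishes the proof. ∎

A *defect* is a polynomial $\Phi(u)^*\Phi(w)-\Phi(u')^*\Phi(w')$, where $(u,w)$ and $(u',w')$ are splittings in $M\times M$ of the same word. The defects span a space of dimension at most $|W_0|^2$.

> **Algorithm 2: The interpolated chip method**
>
> INPUT: $\operatorname{supp}f$ and $0<\varepsilon<1/2$.
>
> STEP 1: Compute $M$ from $C(R)$ by repeatedly deleting words outside $R$ that are not midpoints. Choose a splitting in $M\times M$ of each word in $\operatorname{supp}f$. If some word has none, then $f\notin\Sigma^2$; stop.
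>
> STEP 2: Apply Lemma 5.1 with the least $m$ for which $15\eta|M|^3<\varepsilon$.
>
> STEP 3: Among the defects, choose a basis of their span in which every defect has coordinates in $[-2,2]$.
>
> STEP 4: Let $W$ be the union of $W_0$ and the sets $U(u)$, where $u$ runs over the words in the splittings of Step 1 and the four words defining each basis defect.
>
> OUTPUT: $W$.

The basis in Step 3 is a barycentric spanner in the sense of Awerbuch and Kleinberg [AK08]. To find it, start with any basis, and exchange a defect into it whenever one of its coordinates exceeds $2$ in absolute value. Each exchange more than doubles the absolute value of the determinant. The defects are polynomially many rational vectors of polynomial bit size. Hence Algorithm 2 runs in time polynomial in $t$, $d$ and $\log(1/\varepsilon)$.

**Theorem 5.2.** *The output $W$ of Algorithm 2 has $O(t^2\log^6(td/\varepsilon))$ words.*

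(a) *If $f$ has a positive semidefinite Gram matrix of trace $\tau$, then $f=W^*GW$ for some $G\succeq-\varepsilon\tau I$.*

(b) *If $f=W^*GW$ with $G\succeq-\lambda I$ and $\lambda\ge0$, then $f+\lambda|W|\sum_{a\in R}a^*a\in\Sigma^2$.*

*Proof.* We have $m=O(\log(td/\varepsilon))$ and $|W|=O\bigl((t+|W_0|^2)\,m\log d\bigr)$, which gives the size bound. Part (b) follows from Lemma 2.2.

For (a), let $F\succeq0$ be the given Gram matrix. By Proposition 2.1, we may index it by $M$. Then $\sum|F_{uw}|\le|M|\tau$, and the same bound holds for the sum of the absolute values of the coefficients of $f$.

Let $L$ be a state on $W$. If $U(u),U(w)\subseteq W$, then Lemma 5.1 and the Cauchy–Schwarz inequality give
$$\bigl|L(u^*w)-L(\Phi(u)^*\Phi(w))\bigr|\le3\eta.\tag{6}$$
Therefore $|L|\le6\eta$ on each basis defect, and $|L|\le12\eta|W_0|^2$ on every defect.

Fix one splitting in $M\times M$ for each word that has one, using those of Step 1 on $\operatorname{supp}f$. In the inequality
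$$0\le\sum_{u,w\in M}F_{uw}L\bigl(\Phi(u)^*\Phi(w)\bigr),$$
replace each pair $(u,w)$ by the fixed splitting of $u^*w$. This changes the sum by at most $12\eta|W_0|^2|M|\tau$. After collecting terms, only the splittings of Step 1 remain, and their coefficients are those of $f$. By (6),
$$L(f)\ge-(12|W_0|^2+3)\,\eta|M|\tau>-\varepsilon\tau.\tag{7}$$

The polynomial $W^*W$ is an interior point of the cone $\{W^*GW\mid G\succeq0\}$ in the space $\{W^*GW\mid G=G^T\}$, and this space contains $f$. If $f+\varepsilon\tau W^*W$ were outside the cone, separation would give a state with $L(f)\le-\varepsilon\tau$. This contradicts (7). ∎

**Remark 5.3.** The least possible $\tau$ is the optimal value of the trace-minimizing SDP in [KP10, §2.3]. We do not bound it in terms of the coefficients of $f$. For a prescribed absolute tolerance, an upper bound on $\tau$ enters the size of $W$ only through its logarithm.

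**Example 5.4 (The tolerance is necessary).** Let $N\ge2$ and
$$v=(x-1,\ x^N-1,\ x^{N^3}-2),\qquad\kappa=\min_{x\in\mathbb R}\|v(x)\|>0.$$
Let $K$ be the matrix of $\xi\mapsto v\times\xi$. It kills $v$ and acts on $v^\perp$ as $\|v\|$ times a rotation. Hence
$$P=\begin{pmatrix}K^TK&\kappa K\\ \kappa K^T&K^TK\end{pmatrix}$$
is positive semidefinite on $\mathbb R$. By matrix factorization, $f=\sum_{i,j=1}^6Y_iP_{ij}(X)Y_j$ lies in $\Sigma^2$. It has boundedly many terms, and $d=N^3+1$. We show that every SOHS decomposition of $f$ uses at least $N/4$ words.

By Proposition 2.1, only words $X^iY_j$ occur. So a decomposition gives $P=\sum gg^T$, with $g=(g',g'')\in\mathbb R[x]^3\times\mathbb R[x]^3$. Since $P$ kills $(v,0)$ and $(0,v)$, each summand has $v\cdot g'=v\cdot g''=0$. Moreover,
$$\sum g'_2g''_1=\kappa(x^{N^3}-2).\tag{8}$$

Suppose the set $J$ of exponents used has fewer than $N/4$ elements, and put $F=J+\{0,1,N,N^3\}$. Then $|F|<N$. Join two integers when they differ by $1$, $N$ or $N^3$. Along a cycle of length less than $N^2$, the signed number of steps of size $N^3$ is zero. Along a cycle of length less than $N$, this holds for all three step sizes. We therefore obtain two maps:

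- $\iota:F\to\mathbb Z^3$, which turns the three steps into the three unit vectors and satisfies $\iota_1(i)+N\iota_2(i)+N^3\iota_3(i)=i$;
- $\mu:F+F\to\mathbb Z$, which turns the three steps into $0,0,1$ and satisfies $\mu(0)=0$.

Split each $g'$ and $g''$ according to the connected components of $F$. Every piece is still orthogonal to $v$. Lifting its exponents by $\iota$ gives a vector of Laurent polynomials orthogonal to $(x_1-1,x_2-1,x_3-2)$. Differentiating this relation shows that the lifted vector vanishes at $(1,1,2)$.

Define a linear functional by $\Lambda(x^i)=\mu(i)2^{\mu(i)}$ for $i\in F+F$. On a product of two components, $\mu(i+i')-\iota_3(i)-\iota_3(i')$ is a constant $\gamma$. Let $\hat g',\hat g''$ be the lifts of the corresponding pieces. Their contribution to $\Lambda(g'_2g''_1)$ is
$$x_3\frac{\partial}{\partial x_3}\bigl(x_3^\gamma\,\hat g'_2\,\hat g''_1\bigr)\Big|_{(1,1,2)}=0.$$
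So $\Lambda$ vanishes on the left side of (8). On the right side it equals $2\kappa$, a contradiction.
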